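# The sample complexity of learning an undirected infection graph from one untraced outbreak

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many infections are needed to reconstruct a graph from a single outbreak in the contagion model of Khim and Loh, where vertices may be infected repeatedly and every case remains infectious. Only the order of the infected vertices is observed, without sources or times. For every connected undirected graph with $n$ vertices, degrees at most $\Delta\le n$, and diameter $D$, we prove that maximum likelihood recovers the edge set with high probability from $\exp(O(\Delta^2\log n+D\log\Delta))$ infections. For large fixed $\Delta$ and $D\ge\log n$, this is minimax optimal up to the constant in the exponent. The upper bound extends to bounded weight functions from a known finite family. For random $\Delta$-regular graphs of large fixed degree, we find the leading constants: exact recovery becomes possible at $n^{2\Delta^2+O(\Delta^{3/2})}$ infections and almost exact recovery at $n^{\Delta^2+O(\Delta^{3/2})}$. Both thresholds are attained in time polynomial in the size of the data. Finally, we show that with unknown real weights and self-loops, the edge set cannot in general be estimated consistently, and that directed graphs may require doubly exponential outbreaks.

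## 1 Introduction

The record of an epidemic is often a list of the places where successive cases appeared. It seldom says who infected whom, and the epidemic cannot be repeated. Does such a list reveal which places are in contact? If so, how long must it be?

Khim and Loh [14] developed a likelihood theory for a single outbreak on a weighted graph. They proved consistency and asymptotic normality when the graph is fixed and known and the source of every transmission is recorded. For unknown sources, their theory covers only weights that do not depend on the source, and they raised the removal of this restriction as an open direction. The difficulty is that the proportions of cases at the vertices converge, and their limit says little about the edges. On every connected regular graph, for instance, the limit is uniform. In a symmetric two-color urn, Bercu and Laulin [6] showed that the fluctuations around the limit still carry information, of order $\log k$ after $k$ steps in the diffusive regime.

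Most guarantees for learning an infection graph use many independent cascades [1, 11, 18]. From one trajectory, Bento, Ibrahimi, and Montanari [5] learn a sparse linear diffusion in time logarithmic in $n$, under stability and incoherence conditions. Linkerhägner et al. [16] show that logarithmic time is necessary and sufficient for sparse, weakly coupled Hawkes networks, and Mossel and Sridhar [17] treat nonstationary Hawkes processes in polylogarithmic time. These results use observation times. In our setting there is no clock, the process grows exponentially, and even its normalized fluctuations may have order $n$ unstable directions. In a complementary direction, Lalovic and Kiss [15] show that the infection times of a susceptible–infected process, without vertex labels, need not determine the graph.

In this paper, neither the graph nor the sources are known. Our main contribution is to determine the outbreak size $k$ needed to recover an undirected graph:
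$$\log k\asymp \Delta^2\log n+D\log\Delta .$$
The upper bound is nonasymptotic and requires no regularity, spectral gap, or incoherence. The lower bound is minimax, for large fixed $\Delta$ and $D\ge \log n$. For random regular graphs of large fixed degree, we also obtain the leading constants for exact and almost exact recovery. Two examples show that the upper bound fails if we drop either symmetry or the finiteness of the family of weight functions.

Section 2 defines the model. Section 3 treats general graphs, and Section 4 treats random regular graphs. Section 5 contains the two examples, and Section 6 lists open questions. All proofs are in the appendices.

## 2 Background and problem setup

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. Inequalities between vectors are entrywise. The letters $c$ and $C$ denote positive constants that may change from line to line.

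### 2.2 Stochastic spreading model

Let $W$ be the nonnegative weight matrix of a graph on $\{1,\dots,n\}$. The first infected vertex $v_1$ is uniform. With $b_t(v)=|\{s\le t:v_s=v\}|$, the next infected vertex has conditional law
$$p_t(v)=\mathbb P(v_{t+1}=v\mid\mathcal F_t)=\frac{(W^Tb_t)(v)}{\|W^Tb_t\|_1},\tag{1}$$
where $\mathcal F_t=\sigma(v_1,\dots,v_t)$. This is the model of [14] after summing over the source. We observe only $\mathcal I_k=(v_1,\dots,v_k)$.

### 2.3 Urns and branching processes

The counts $b_t$ form a generalized Pólya urn. By the Athreya–Karlin embedding [3], they are the jump chain of a branching process $B_\tau$ in which each case at $u$ produces cases at $v$ at rate $W_{uv}$.

A heuristic explains the factor $\Delta^2$. On a $\Delta$-regular graph with adjacency matrix $A$, the normalized fluctuations of $b_t$ resemble a diffusion with drift matrix $A/\Delta-I/2$, run for time $\log t$. An edge is a drift coefficient of size $1/\Delta$, so finding it among $n$ candidates should take time $\Delta^2\log n$. Our proofs do not use this approximation.

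## 3 Maximum likelihood estimation

Let $n,\Delta\ge2$, and let $\mathcal W$ be a finite set of symmetric functions $w:\{1,\dots,n\}^2\to[1,L]$. Let $\mathcal C$ consist of all matrices
$$W_{uv}=w(u,v)\mathbf 1\{uv\in\mathcal E\}$$
with row sums at most $\Delta$, where $w\in\mathcal W$ and $\mathcal E$ is the edge set of a connected undirected graph. Self-loops are allowed. Unweighted graphs correspond to $\mathcal W=\{1\}$.

**Theorem 1.** *There is a constant $C_L$, depending only on $L$, with the following property. Suppose $W\in\mathcal C$ has diameter $D$, let $\delta\in(0,1)$, and suppose*
$$\log k\ge C_L\Big(\Delta^2\log\frac{n\Delta|\mathcal W|}{\delta}+D\log\Delta\Big).$$
*With probability at least $1-\delta$, every maximizer over $\mathcal C$ of the likelihood of $\mathcal I_k$ has the same edge set as $W$.*

The proof is in Appendix A. Its main device is to condition on everything except the timing of certain cases that have not yet infected anyone. This leaves independent random signs, which separate $W$ from each competitor however the unstable directions behave.

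In particular, one outbreak of polynomial size reveals any unweighted undirected graph of bounded degree and logarithmic diameter. The theorem also covers the weights $\exp(x_{uv}^T\beta)$ of [14], provided they are symmetric and lie in $[1,L]$, and the unknown $\beta$ ranges over a finite grid.

Let $k^*(n,\Delta,D)$ be the least $k$ for which some estimator recovers, with probability at least $0.9$, each connected simple unweighted graph with $n$ vertices, degrees at most $\Delta$, and diameter at most $D$.

**Theorem 2.** *There are absolute constants $c,C,\Delta_0$ such that for integers $\Delta\ge\Delta_0$, even $n\ge n_0(\Delta)$, and $\log n\le D\le n$,*
$$c\,(\Delta^2\log n+D\log\Delta)\le\log k^*(n,\Delta,D)\le C\,(\Delta^2\log n+D\log\Delta).$$

**Remark.** If sources are recorded, the argument at the start of Appendix A.1 shows that every edge is seen once $\log k\ge C(\log n+D\log\Delta)$. The factor $\Delta^2$ is therefore the cost of not tracing transmissions.

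## 4 Thresholds for random regular graphs

Now let $W=A$ be the adjacency matrix of a uniformly random simple $\Delta$-regular graph. Here $\Delta$ is fixed, $n\to\infty$ with $n\Delta$ even, and $k=\lfloor n^\alpha\rfloor$ for a fixed $\alpha>0$. Probabilities include the choice of graph. An estimator achieves *almost exact recovery* if $|\hat{\mathcal E}\triangle\mathcal E|/n\to0$ in probability.

**Algorithm 1 (covariance in logarithmic time).**

1. With $t_0=n^{10}$ and $x_t=b_t-(t/n)\mathbf 1$, compute
$$\Gamma=\sum_{t=t_0}^{k-1}\frac{n}{t(t+1)}\,x_tx_t^T .$$
2. Let $\hat{\mathcal E}_1$ be a simple $\Delta$-regular graph maximizing $\sum_{uv\in\hat{\mathcal E}_1}\Gamma_{uv}$.
3. Let $\hat{\mathcal E}_2$ consist of the $n\Delta/2$ unordered pairs $u\ne v$ with the largest $\Gamma_{uv}$.

Step 2 reduces to weighted matching [20], so the algorithm runs in time polynomial in $n$ and $k$. In the next two theorems, $C$ and $\Delta_0$ are absolute constants and $\Delta\ge\Delta_0$.

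**Theorem 3.** *If $\alpha\ge2\Delta^2+C\Delta^{3/2}$, then $\mathbb P(\hat{\mathcal E}_1=\mathcal E)\to1$. If $\alpha\le2\Delta^2-C\Delta^{3/2}$, then $\mathbb P(\hat{\mathcal E}=\mathcal E)\to0$ for every estimator.*

**Theorem 4.** *If $\alpha\ge\Delta^2+C\Delta^{3/2}$, then $\hat{\mathcal E}_2$ achieves almost exact recovery. If $\alpha\le\Delta^2-C\Delta^{3/2}$, then no estimator does.*

The proofs are in Appendix B. On $\Delta$-regular graphs, the infection times are independent of $(A,\mathcal I_k)$, so observing them would not change either threshold.

The obstruction to exact recovery is an exchange of two edges, as in the hidden Hamiltonian cycle problem [4]. A factor of two between the two thresholds also appears for hidden nearest neighbor graphs [7]; see [12] for general almost exact thresholds. Those models supply an independent observation for each pair of vertices. Here, all the information comes from one dependent sequence.

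## 5 Limits on extensions

### 5.1 Real weights

One might expect to remove the finiteness of $\mathcal W$ by a covering argument. This is impossible. Let $W_0=3I+A(C_4)$, the four-cycle with self-loops of weight three. For $\omega\in[\pi/6,\pi/3]$, define
$$\psi_\omega=\tfrac1{\sqrt2}(\cos\omega,-\sin\omega,-\cos\omega,\sin\omega)^T,\qquad W_\omega=W_0-\psi_\omega\psi_\omega^T .$$
Every entry of $W_\omega$ lies in $[1/8,3]$, so its graph is complete.

**Theorem 5.** *Let $\omega$ be uniform on $[\pi/6,\pi/3]$. There is $c>0$ such that for all large $k$, every test of $W_0$ against $W_\omega$ based on $\mathcal I_k$ has error probabilities summing to at least $c$. Consequently, no estimator of the edge set is consistent at $W_0$ and at every $W_\omega$.*

The matrix $W_0/5$ has the double eigenvalue $3/5>1/2$. The outbreak selects one random growing direction in this eigenspace, and the perpendicular direction behaves as though its eigenvalue were $2/5$. A related mechanism makes least squares inconsistent for autoregressions with repeated explosive roots [2, 19]. In Theorem 5, it affects every estimator.

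### 5.2 Directed graphs

By Theorem 1, $\log k=O(n^2\log n)$ suffices for all connected unweighted undirected graphs. Directed graphs can require far more.

**Proposition 6.** *For every large even $n$, there are two strongly connected unweighted directed graphs, with self-loops and all out-degrees equal to three, such that if $\log k\le c\,3^{n/2}$, every test between them errs with probability more than $0.1$ on one of them.*

Two vertices in this example have in-degree of order $n$. Theorem 2, Theorem 5, and Proposition 6 are proved in Appendix C.

## 6 Discussion

Several questions remain. We have not shown that the estimator in Theorem 1 can be computed efficiently. We do not know whether the constant $2$ in Theorem 3 is also the worst case among irregular graphs of logarithmic diameter, or what the exact exponents are for small $\Delta$. Finally, Theorem 5 uses self-loops and a repeated eigenvalue. It leaves open whether outbreaks of polynomial size suffice for generic real weights.

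## Appendix A. Proof of Theorem 1

Constants in this appendix depend only on $L$. Let $N=\max\{n\Delta|\mathcal W|/\delta,N_0\}$ and $T=C_1\Delta^2\log N$, where $C_1$ and then $N_0$ are chosen sufficiently large. Let $\rho\in[1,\Delta]$ be the spectral radius of $W$. We show that the failure probability is at most $1/N$.

### A.1 Balanced states

Set $k_1=\lceil N^{21}(4\Delta)^D\rceil$, $k_0=2^Dk_1$, and $K=\log k_0$. Then $K\le C(\log N+D\log\Delta)$.

Suppose $b_t(u)\ge y$ and $v$ is adjacent to $u$. Each of the next $t$ infections occurs at $v$ with conditional probability at least $y/(2\Delta t)$. By Chernoff's bound, $b_{2t}(v)\ge y/(4\Delta)$ except with probability $e^{-y/(16\Delta)}$. Apply this along a breadth-first tree rooted at a most infected vertex at time $k_1$. It follows that
$$\min_v b_{k_0}(v)\ge N^{20}\tag{2}$$
except with probability $n\exp(-N^{20}/4)$.

Run the branching process from $B_0=b_{k_0}$. Define
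$$h=\frac1{200\Delta},\qquad J=\Big\lceil\frac{T}{\rho h}\Big\rceil,\qquad\tau_j=\frac{30K}{\rho}+jh .$$
Then $J\le N^4$ and $\rho\tau_J\le N^3$. Call $b\in\mathbb R^n$ *balanced* if $\min_v b_v\ge N^{20}$ and $\rho b/2\le Wb\le2\rho b$.

**Lemma 7.** *With probability at least $1-N^{-3}$, every $b$ satisfying $B_{\tau_j}\le b\le B_{\tau_{j+1}}$ for some $0\le j<J$ is balanced, and $\log\|B_{\tau_J}\|_1\le C(K+T)$.*

*Proof.* Condition on a state $B_0$ satisfying (2), and let $\mu_\tau=e^{\tau W}B_0$. The Perron vector $\phi$ with maximum entry one has all entries at least $\Delta^{-D}\ge e^{-K}$. Thus $\phi\le B_0\le e^{2K}\phi$, and
$$\rho\tau-K\le\log\mu_\tau(v)\le\rho\tau+2K .\tag{3}$$

Since $\mu_\tau(v)$ is a power series in $\tau$ with nonnegative coefficients, $\log\mu_\tau(v)$ is convex in $\log\tau$. Its derivative in $\log\tau$ is $\tau(W\mu_\tau)(v)/\mu_\tau(v)$. Comparing with the secants to $\tau/e$ and $e\tau$ places this derivative between $(1-1/e)\rho\tau-3K$ and $(e-1)\rho\tau+3K$. Therefore
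$$0.53\,\rho\mu_\tau\le W\mu_\tau\le1.82\,\rho\mu_\tau\qquad(\tau\ge\tau_0).\tag{4}$$

For $\sigma\le\tau$, we have $(e^{(\tau-\sigma)W})_{vu}\le\mu_\tau(v)/\mu_\sigma(u)\le N^{-20}\mu_\tau(v)$. The compensated coordinates of $B$ are orthogonal martingales. For $\tau_0\le\tau\le\tau_J$, variation of constants gives
$$\operatorname{var}B_\tau(v)=\int_0^\tau\sum_u(e^{(\tau-\sigma)W})_{vu}^2(W\mu_\sigma)(u)\,d\sigma\le N^{-20}\mu_\tau(v)\,\tau(W\mu_\tau)(v)\le2N^{-17}\mu_\tau(v)^2 .$$

By Chebyshev's inequality, every $B_{\tau_j}(v)$ is within one percent of its mean, except with probability $O(N^{-12})$. On this event, (4) shows that each $b$ in the statement satisfies $0.99\mu_{\tau_j}\le b\le1.02\mu_{\tau_j}$. Using (4) again, $b$ is balanced. The size bound follows from (3). ∎

### A.2 A small-ball inequality

**Lemma 8.** *Let $\epsilon_i$ be independent uniform signs, and suppose $\|\sum_ia_ia_i^T\|\le1/4$. For every vector $y$,*
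$$\mathbb E\exp\Big(-\Big\|y+\sum_i\epsilon_ia_i\Big\|^2\Big)\le\exp\Big(-\frac12\sum_i\|a_i\|^2\Big).$$

*Proof.* Let $M_i=(I+4\sum_{j<i}a_ja_j^T)^{-1}$, so that $I/2\preceq M_i\preceq I$. The Sherman–Morrison formula gives $M_{i+1}\preceq M_i-2M_ia_ia_i^TM_i$. Since $\cosh s\le e^{s^2/2}$, every vector $z$ satisfies
$$\mathbb E\exp\big(-(z+\epsilon_ia_i)^TM_i(z+\epsilon_ia_i)\big)\le\exp\big(-a_i^TM_ia_i-z^TM_{i+1}z\big).$$
Integrate out the signs in order. ∎

### A.3 Separation at a balanced state

Fix $W'\in\mathcal C$ whose edge set differs from that of $W$ in $m\ge1$ pairs. Note that $m\le2n\Delta$. Let $p$ and $p'$ be the laws (1) at state $b$ under $W$ and $W'$. Define the Hellinger rate
$$\Psi(b)=\tfrac12\|Wb\|_1\sum_v\big(\sqrt{p(v)}-\sqrt{p'(v)}\big)^2 .$$

**Lemma 9.** *Let $b$ be balanced and $\lambda=Wb$. Let $\nu_u$ be integers with $10^{-4}\lambda_u/\Delta\le\nu_u\le\lambda_u/(2\Delta)$, and let $S_u=\frac12\sum_{i\le\nu_u}\epsilon_{ui}$ for independent uniform signs. There is a function $Q\ge0$ of the signs such that*
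$$\mathbb Ee^{-Q}\le e^{-cm/\Delta^2},$$
*and $\Psi(b+S)\ge c\rho Q-N^{-5}$ whenever $|S_u|\le N\sqrt{\nu_u}$ for all $u$.*

*Proof.* Write $\lambda'=W'b$, $r_v(b)=\log(\lambda'_v/\lambda_v)$, and $\gamma=\|\lambda'\|_1/\|\lambda\|_1\in[1/\Delta,\Delta]$. At any positive state, $\log\gamma$ lies between the extremes of $r$, and
$$\Psi=\tfrac12\sum_v\lambda_v\big(e^{(r_v-\log\gamma)/2}-1\big)^2\ge c\sum_v\lambda_v\min\{(r_v-\log\gamma)^2,1\}.\tag{5}$$
The condition on $S$ implies $|S_u|\le N\sqrt{b_u}\le N^{-9}b_u$. Adding $S$ therefore changes each $r_v$ and $\log\lambda_v$ by $O(N^{-9})$.

If $\max r(b)-\min r(b)>N^{-5}$, then (5) gives $\Psi(b+S)\ge cN^{10}$, and we take $Q=m/\Delta^2$. We may thus assume
$$\lambda'_v=\gamma\lambda_v\,(1+O(N^{-5}))\quad\text{for all }v.\tag{6}$$

*Step 1: Linearization.* Let
$$U_{vu}=\frac{W'_{vu}}{\lambda'_v}-\frac{W_{vu}}{\lambda_v},$$
and note that $Ub=0$. By Cauchy–Schwarz, $(WS)_v^2\le\Delta N^2\lambda_v$, and likewise for $W'$. Hence the $v$th coordinate of $r(b+S)-r(b)-US$ is $O(N^4/\lambda_v)$.

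Let $\Lambda=\operatorname{diag}(\lambda)$, and let $\Pi$ project onto the orthogonal complement of $\sqrt\lambda$. Set $X_0=\Lambda^{1/2}U\Lambda^{1/2}$ and $X=\Pi X_0$. Apply (5) at $b+S$, where the truncation is inactive, and minimize over the centering constant. With $y=\Pi\Lambda^{1/2}r(b)$, we obtain
$$\Psi(b+S)\ge c\|\Pi\Lambda^{1/2}r(b+S)\|^2\ge c\|y+X\Lambda^{-1/2}S\|^2-N^{-5}.\tag{7}$$

Let $\kappa=\max\{1,1/\gamma\}$. We claim that
$$\|X\|^2\le C\kappa\rho\Delta,\qquad\|X\|_F^2\ge c\kappa\rho m/\Delta .\tag{8}$$
We will use the following consequences of balance:
$$\rho\lambda/2\le W\lambda\le2\rho\lambda,\qquad\rho\lambda'/2\le W'\lambda\le2\rho\lambda' .\tag{9}$$

*Step 2: The operator norm.* For any $z$, Cauchy–Schwarz, (6), and (9) give
$$\sum_v\frac{\lambda_v}{\lambda_v'^2}\Big(\sum_uW'_{vu}\sqrt{\lambda_u}\,z_u\Big)^2\le\sum_v\frac{\lambda_v(W'\lambda)_v}{\lambda_v'^2}\sum_uW'_{vu}z_u^2\le\frac{4\rho\Delta}{\gamma}\|z\|^2 .$$
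The corresponding expression for $W$ is at most $2\rho\Delta\|z\|^2$. This proves the first part of (8).

*Step 3: The Frobenius norm when $1/(16L)\le\gamma\le16L$.* Let $G=\operatorname{diag}(b_u/\lambda_u)$, whose diagonal entries lie in $[1/(2\rho),2/\rho]$. Since $Ub=0$, we have $X_0G\Pi=X_0G$. Therefore
$$\frac4{\rho^2}\|X\|_F^2\ge\operatorname{tr}\big((XG)^2\big)=\operatorname{tr}\big((X_0G)^2\big)=\sum_{u,v}G_{uu}G_{vv}(\lambda_uU_{uv})(\lambda_vU_{vu}).$$
By (6) and symmetry, both factors in parentheses equal $W'_{uv}/\gamma-W_{uv}+O(N^{-5})$. This is bounded away from zero on the $m$ differing pairs. Thus $\|X\|_F^2\ge cm-O(N^{-3})$, which suffices because $\kappa\le16L$ and $\rho\le\Delta$.

*Step 4: The remaining values of $\gamma$.* Suppose a vector $x$ is nonpositive on a set $R$ and nonnegative elsewhere, and $\sum_{v\in R}\lambda_v\le\|\lambda\|_1/2$. Then
$$\|\Pi x\|^2\ge\tfrac12\sum_{v\in R}x_v^2 .\tag{10}$$
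To see this, write $\Pi x=x+a\sqrt\lambda$. The case $a\le0$ is immediate. If $a>0$, then $\|\Pi x\|\ge\|x\mathbf 1_R+a\sqrt\lambda\|\ge\|\Pi(x\mathbf 1_R)\|$, and Cauchy–Schwarz gives (10).

Suppose $\gamma>16L$, and let $R$ be the $W$-neighborhood of $u$. By (9),
$$\sum_{v\in R}\lambda_v\le2\rho\lambda_u,\qquad L\|\lambda\|_1\ge(W'\lambda)_u\ge\rho\gamma\lambda_u/4 .$$
Also $\lambda_vU_{vu}\le-W_{vu}/2$ on $R$, and $U_{vu}\ge0$ off $R$. Applying (10) to each column of $X_0$ gives
$$\|X\|_F^2\ge\frac18\sum_v\frac{(W\lambda)_v}{\lambda_v}\ge\frac{n\rho}{16}.$$

Suppose $\gamma<1/(16L)$, and let $R$ be the $W'$-neighborhood of $u$. Now $\sum_{v\in R}\lambda_v\le4\rho\gamma\lambda_u$ and $L\|\lambda\|_1\ge\rho\lambda_u/2$. Also $\lambda'_vU_{vu}\ge W'_{vu}/2$ on $R$, and $U_{vu}\le0$ off $R$. Applying (10) to the columns of $-X_0$ gives
$$\|X\|_F^2\ge\frac18\sum_v\frac{\lambda_v(W'\lambda)_v}{\lambda_v'^2}\ge\frac{n\rho}{32\gamma}.$$
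Since $m\le2n\Delta$, this completes the proof of (8).

*Step 5: Conclusion.* We have $X\Lambda^{-1/2}S=\sum_{u,i}\epsilon_{ui}a_{ui}$, where $a_{ui}=Xe_u/(2\sqrt{\lambda_u})$. By (8), the matrix $\sum a_{ui}a_{ui}^T$ has norm at most $C_2\kappa\rho$ and trace at least $c\kappa\rho m/\Delta^2$. Take
$$Q=\frac{\|y+X\Lambda^{-1/2}S\|^2}{4C_2\kappa\rho},$$
and apply Lemma 8 and (7). ∎

### A.4 Completing the proof

Construct $B$ on the successive windows $(\tau_j,\tau_{j+1}]$, using fresh randomness given $B_{\tau_j}$. The cases present at $\tau_j$ produce new cases at the vertices $u$ according to independent Poisson processes of rates $(WB_{\tau_j})(u)$. Each new case starts an independent family.

Such a case has no offspring before $\tau_{j+1}$ with some probability $q\ge e^{-1/200}$, depending on its time and place. If it has none, mark it with probability $1/(2q)$. By Poisson thinning, the marked cases form Poisson processes of constant rates $(WB_{\tau_j})(u)/2$. These are independent of each other and of the unmarked families.

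Let $\nu_{ju}$ count the marked cases at $u$ in the first and last thirds of the window. List them in random order, and give each the sign $+1$ or $-1$ according as it falls in the first or last third. Let $\mathcal G$ be generated by the entire construction except the times of these cases. The state $B_{\tau_{j+1}}$ does not depend on the signs. Hence, given $\mathcal G$, the signs in all windows are independent and uniform.

Throughout the middle third of window $j$,
$$B_\tau=\bar B_\tau+S_j ,$$
where $S_j(u)$ is half the sum of the signs at $u$. The vector $\bar B_\tau$ is $\mathcal G$-measurable and lies between $B_{\tau_j}$ and $B_{\tau_{j+1}}$.

Let $\Omega'\in\mathcal G$ be the event that the conclusion of Lemma 7 holds and each $\nu_{ju}$ is within a factor of two of its conditional mean $(WB_{\tau_j})(u)/(600\Delta)$. Let $\Omega\subset\Omega'$ require also that $|S_j(u)|\le N\sqrt{\nu_{ju}}$ for all $j$ and $u$. The Chernoff and Hoeffding bounds give $\mathbb P(\Omega)\ge1-2N^{-3}$. Neither event depends on $W'$.

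On $\Omega'$, apply Lemma 9 at $\bar B_\tau$, and let $Q_j$ be the average of the resulting $Q$ over the middle third of window $j$. Given $\mathcal G$, the $Q_j$ are independent, and Jensen's inequality gives $\mathbb E[e^{-Q_j}\mid\mathcal G]\le e^{-cm/\Delta^2}$. Consequently,
$$\mathbb P\Big(\Omega',\ \sum_jQ_j\le\frac{cJm}{2\Delta^2}\Big)\le\exp\Big(-\frac{cJm}{2\Delta^2}\Big).$$
On $\Omega$, we have $\int_0^{\tau_J}\Psi(B_\tau)\,d\tau\ge c\rho h\sum_jQ_j-1$. Since $J\ge\rho hJ\ge T$, taking $C_1$ large yields
$$\mathbb P\Big(\Omega,\ \int_0^{\tau_J}\Psi(B_\tau)\,d\tau<6m\log N\Big)\le N^{-6m}.\tag{11}$$

We finish with the standard Hellinger process argument [13]. Let $R_\tau$ be the likelihood ratio of $W'$ to $W$ for the vertex sequence up to time $\tau$, including the first $k_0$ infections. In the filtration of the infected vertices and their times, the compensator of $\sqrt{R_\tau}$ has derivative $-\Psi(B_\tau)\sqrt{R_\tau}$. Thus
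$$\sqrt{R_\tau}\,\exp\Big(\int_0^\tau\Psi(B_\sigma)\,d\sigma\Big)$$
is a nonnegative local martingale with initial mean at most one. The maximal inequality and (11) give
$$\mathbb P(\Omega,\ R_\tau\ge1\text{ for some }\tau\ge\tau_J)\le2N^{-6m}.$$

For each $m$, there are at most $|\mathcal W|n^{2m}\le N^{3m}$ choices of $W'$. If $C_L$ is large, then on $\Omega$ the $k$th infection occurs after $\tau_J$. The total failure probability is at most $2N^{-3}+2\sum_{m\ge1}N^{-3m}\le1/N$. ∎

## Appendix B. Proofs of Theorems 3 and 4

Constants $c$ and $C$ are now absolute, while $o(\cdot)$ terms may depend on $\Delta$ and $\alpha$. Put $\eta=10/\sqrt\Delta$, which we take to be sufficiently small and at most $1/10$.

Call a $\Delta$-regular graph *good* if its adjacency matrix has norm at most $3\sqrt\Delta$ on $\mathbf 1^\perp$, and no two vertices have three common neighbors. We use three known facts about fixed $\Delta$:

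- With probability tending to one, all nontrivial eigenvalues of a random $\Delta$-regular graph have modulus at most $2\sqrt{\Delta-1}+1$ [10].
- With probability tending to one, it contains no $K_{2,3}$ [21].
- The number of $\Delta$-regular graphs is $\exp(\frac{n\Delta}2\log n+O_\Delta(n))$ [21].

It therefore suffices to work with good graphs. All estimates below are uniform over them.

### B.1 Fluctuations of the counts

For later use, we allow $p_t=P_tb_t/t$, where the $P_t$ are deterministic symmetric stochastic matrices of norm at most $\eta/2$ on $\mathbf 1^\perp$, and $P_t=P$ for $t\ge t_0$.

Let $\xi_1=x_1$ and $\xi_{t+1}=e_{v_{t+1}}-p_t$. Then $x_{t+1}=(I+P_t/t)x_t+\xi_{t+1}$, so
$$x_t=\sum_{s\le t}\Phi_{s,t}\xi_s,$$
where $\Phi_{s,t}$ is deterministic and has norm at most $(t/s)^\eta$ on $\mathbf 1^\perp$. Since $\sum_{s\le t}(t/s)^{2\eta}\le t/(1-2\eta)$,
$$\mathbb E\|x_t\|^2\le2t,\qquad\text{and}\qquad\mathbb E\|Px_t\|^2\le\frac{t}{(1-2\eta)\Delta}\quad\text{if }P_t\equiv A/\Delta .\tag{12}$$

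By Azuma's inequality, the event
$$\Omega_0=\{\|x_t\|_\infty\le t^{0.6}\text{ for all }t\ge n^3\}$$
fails with probability smaller than any power of $1/n$. Martingales started at or after $n^3$ will be stopped when this bound first fails. Until then, $|np_t(v)-1|\le nt^{-0.4}$.

We use the following form of Freedman's inequality [9]. Suppose a martingale starts at zero, has increments bounded by $\beta$, and has terminal value $Z$ and predictable variation $\langle Z\rangle$. For $0<\vartheta\le1/\beta$,
$$\mathbb P\big(Z\ge\tfrac12(1+\vartheta\beta)\vartheta\langle Z\rangle+y/\vartheta\big)\le e^{-y}.\tag{13}$$
It follows from the bound $e^s\le1+s+s^2(1+|s|)/2$ for $|s|\le1$.

Assume $\alpha\ge\Delta^2$, and define
$$T=\sum_{t=t_0}^{k-1}\frac1{t+1}=(\alpha-10)\log n+o(1),\qquad M=\sum_{t=t_0}^{k-1}\frac n{t+1}x_t\xi_{t+1}^T .$$
Let $\bar I=I-\mathbf 1\mathbf 1^T/n$, $\bar e_u=\bar Ie_u$, and $\mathcal LX=PX+XP$. Summing the increments of $nx_tx_t^T/t$ gives the exact identity
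$$\Gamma=T\bar I+\mathcal L\Gamma+M+M^T+F,\tag{14}$$
where
$$F=\Big(\sum_{t=t_0}^{k-1}\frac n{t+1}\bar e_{v_{t+1}}\bar e_{v_{t+1}}^T-T\bar I\Big)+\frac n{t_0}x_{t_0}x_{t_0}^T-\frac nkx_kx_k^T .$$

Let $\mathcal U\subset\mathbf 1^\perp$ be a set of at most $e^\ell$ vectors of norm at most one, containing every $\bar e_u$, where $\ell\le T$. Define
$$\mathcal U^*=\{(P/\eta)^if:f\in\mathcal U,\ 0\le i\le n\},\qquad\|X\|_*=\max_{f,g\in\mathcal U^*}|f^TXg| .$$
Then $|\mathcal U^*|\le e^{3\ell}$. For $f\in\mathcal U$, the vector $(P/\eta)^{n+1}f$ has $1$-norm at most one, so it is an absolutely convex combination of the $\bar e_u$. Hence $\|\mathcal LX\|_*\le2\eta\|X\|_*$.

**Lemma 10.** *With probability $1-O(n^{-4})$,*
$$\|F\|_*\le C\ell,\qquad\|M\|_*\le C\sqrt{T\ell},\qquad\|\Gamma-T\bar I\|_*\le C(\eta T+\sqrt{T\ell}).$$

*Proof.* On $\Omega_0$, summation by parts gives $\sum_t\frac n{t+1}\mathbf 1\{v_{t+1}=v\}=T+O(n^{-3})$ for every $v$. The first term of $F$ is therefore $o(1)$ in operator norm.

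Let $t\in\{t_0,k\}$ and $f\in\mathcal U^*$. The first $n^3$ steps contribute at most $n^3(t/n^3)^{0.1}\le\sqrt{t/n}$ to $|f^Tx_t|$. The remaining steps form a martingale with increments at most $2t^{0.1}$ and variation at most $4t/n$. Apply (13) with $\vartheta=\sqrt{n\ell/t}$ and $y=10\ell$. A union bound gives $|f^Tx_t|\le C\sqrt{t\ell/n}$ for all such $f$, which proves the bound on $F$.

For $f,g\in\mathcal U^*$, the martingale $f^TMg$ has increments $o(1)$ and variation at most $(1+o(1))f^T\Gamma f$. Apply (13) with $\vartheta=\frac18\sqrt{\ell/T}$ and $y=10\ell$. A union bound gives
$$\|M\|_*\le\vartheta\|\Gamma\|_*+80\sqrt{T\ell}.$$
Substituting into (14) and using $2\eta+2\vartheta<1/2$ yields $\|\Gamma\|_*\le CT$. The remaining two bounds follow. ∎

### B.2 Analysis of Algorithm 1

Take $P_t\equiv A/\Delta$. Apply Lemma 10 with $\mathcal U=\{\bar e_u\}$ and $\ell=\log n\le2T/\Delta^2$. Substituting (14) into itself gives
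$$\Gamma=T(I+2P+4P^2)\bar I+M+M^T+\big[F+\mathcal L(M+M^T+F)+\mathcal L^2(\Gamma-T\bar I)\big].$$
The bracket has entries of size at most $C\eta T/\Delta$. For $u\ne v$, goodness gives $(P^2)_{uv}\le2/\Delta^2$. Thus
$$\Big|\Gamma_{uv}-\frac{2T}{\Delta}A_{uv}-M_{uv}-M_{vu}\Big|\le C_3\frac{\eta T}\Delta\qquad(u\ne v).\tag{15}$$

Apply the lemma again with $\ell=3\Delta\log n$ and the vectors $\bar If/\|f\|$, where $f\in\{0,\pm1\}^n$ has between one and $2\Delta$ nonzero entries. This gives $f^T\Gamma f\le(1+C\eta)T\|f\|^2$ for all such $f$. Let $\Omega_1$ be the event on which these bounds, (15), and $\Omega_0$ hold.

Let $H$ be a symmetric matrix whose nonzero rows have this form. The martingale $\langle M,H\rangle$ has increments $o(1)$. On $\Omega_1$, its variation is at most
$$(1+o(1))\operatorname{tr}(H\Gamma H)\le(1+C\eta)T\|H\|_F^2 .$$
By (13), for $0<\vartheta\le1$,
$$\mathbb P\big(\Omega_1,\ \langle M,H\rangle\ge\vartheta T\|H\|_F^2\big)\le\exp\big(-(1-C\eta)\vartheta^2T\|H\|_F^2/2\big).\tag{16}$$

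*Exact recovery.* Suppose a $\Delta$-regular graph $A'$ omits $j\ge1$ edges of $A$. Set $H=A'-A$, so that $\|H\|_F^2=4j$. By (15), the inequality $\langle\Gamma,H\rangle\ge0$ requires $\langle M,H\rangle\ge(1-C\eta)2jT/\Delta$. There are at most $\binom{n\Delta/2}{j}(2j-1)!!\le(n\Delta)^j$ such graphs. By (16), the error probability is at most
$$o(1)+\sum_{j\ge1}(n\Delta)^j\exp\Big(-(1-C\eta)\frac{jT}{2\Delta^2}\Big).$$
This tends to zero when $\alpha\ge(2+C'\eta)\Delta^2$ with $C'$ large.

*Almost exact recovery.* Consider the set of pairs with $\Gamma_{uv}\ge(2-2C_3\eta)T/\Delta$. Use (15) and (16) with $H=\pm(e_ue_v^T+e_ve_u^T)$. On $\Omega_1$, a given edge is missed with probability $o(1)$, and a given nonedge is included with probability at most $\exp(-(1-C\eta)T/\Delta^2)$. The latter is $o(1/n)$ when $\alpha\ge(1+C'\eta)\Delta^2$.

With probability tending to one, this set therefore differs from $\mathcal E$ in $o(n)$ pairs. It is nested with $\hat{\mathcal E}_2$ and has size $n\Delta/2+o(n)$, so the same holds for $\hat{\mathcal E}_2$. ∎

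### B.3 The lower bound in Theorem 4

Let $A$ be uniform over good graphs. The mutual information between $A$ and $\mathcal I_k$ is at most $\sum_{t<k}\mathbb E\,\mathrm{KL}(p_t\,\|\,\mathbf 1/n)$. Each divergence is at most $n\|Px_t\|^2/t^2$. For $t\ge t_0$ on $\Omega_0$, Taylor expansion improves this bound by a factor of $\frac12+o(1)$, and the contribution of $\Omega_0^c$ is negligible. By (12), the information is at most
$$(1+o(1))\frac{(\alpha+10)\,n\log n}{2(1-2\eta)\Delta}.$$

Fix $\varepsilon\in(0,1)$ and a set of at most $n\Delta/2$ pairs. At most $2^{n\Delta/2}(n\Delta)^{(1-\varepsilon)n\Delta/2}$ regular graphs contain $\varepsilon n\Delta/2$ or more of these pairs: choose the pairs, then match the remaining half-edges. For any estimator with at most $n\Delta/2$ edges, Fano's inequality gives
$$\mathbb P\big(|\hat{\mathcal E}\cap\mathcal E|\ge\varepsilon n\Delta/2\big)\le\frac{\alpha+10}{(1-2\eta)\varepsilon\Delta^2}+o(1).$$
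If $\alpha\le(1-3\eta)\Delta^2$, the right side is bounded away from one for $\varepsilon$ close to one. An almost exact estimator could be trimmed to at most $n\Delta/2$ edges, so none exists. ∎

### B.4 The lower bound in Theorem 3

Under the uniform prior, maximum likelihood over regular graphs is optimal. It suffices to show that, with probability tending to one, some regular graph has strictly larger likelihood than $A$. Since more data can only help, take $\alpha=(2-C_0\eta)\Delta^2$ with $C_0$ large. Then $\sigma=T/\Delta^2$ satisfies
$$\log n\le\sigma\le(2-C_0\eta)\log n .$$

A *switch* $s$ replaces two disjoint oriented edges $uu'$ and $vv'$ by two nonedges $uv$ and $u'v'$. Write $A_s=A+H_s$ for the resulting graph. Then $H_s\mathbf 1=0$, $\|H_s\|\le2$, and $\|H_s\|_F^2=8$. We first show that many switches remain plausible after the early infections.

**Lemma 11.** *With probability tending to one, there is an $\mathcal F_{t_0}$-measurable oriented matching of at least $n/8$ edges with the following property. All but $o(n^2)$ pairs of its edges define a switch $s$ with*
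$$\log\frac{\mathbb P_{A_s}(\mathcal I_{t_0})}{\mathbb P_A(\mathcal I_{t_0})}\ge-\frac{C\log n}{\Delta}.\tag{17}$$

*Proof.* Let $t_1=\lceil n\sqrt{\log n}\rceil$. Call $u$ typical if $t/(4n)\le b_t(u)\le3t/n$ for $t_1\le t\le t_0$. Apply Chebyshev's inequality and (12) at the times $2^it_1$, and use monotonicity between these times. The expected number of atypical vertices is $O(n^2/t_1)=o(n)$.

Let $Y=\sum_{t<t_0}\|x_t\|^2/(t(t+1))$. Summing the increments of $\|x_t\|^2/t$ gives
$$(1-\eta)Y\le1+\log t_0+2\sum_{t<t_0}\frac{x_t^T\xi_{t+1}}{t+1}.$$
By (12), the last sum has variance $O(\log n)$. Thus $Y\le20\log n$ with probability tending to one. In that case, all but $n/10$ vertices satisfy
$$\sum_{t<t_0}\frac{n\,x_t(u)^2}{t(t+1)}\le200\log n .\tag{18}$$

Discard each edge with an endpoint that violates (18), is atypical, or has an atypical neighbor. For each vertex, also discard the edge to its earliest infected neighbor. At least $n\Delta/4$ edges remain, so they contain a matching of size at least $n/8$. Orient it arbitrarily. All but $O(\Delta n)$ pairs of its edges define switches.

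For such a switch, only infections at its four endpoints affect the likelihood ratio. There are at most $12t_1/n$ of these up to time $t_1$. Each contributes a factor $(A_sb_t)(v)/(Ab_t)(v)$. The numerator is at least one, since $v$ retains its earliest infected neighbor, and the denominator is at most $3\Delta t_1/n$. These factors contribute at least $-o(\log n)$ to (17).

For $t_1\le t<t_0$, let $q_t=A_sb_t/(\Delta t)$ and $\chi_t=\sum_v(p_t(v)-q_t(v))^2/q_t(v)$. At the four endpoints, $q_t\ge1/(5n)$. By (18), $\sum_t\chi_t\le C\log n/\Delta^2$.

For every fixed switch of $A$, the product
$$\prod_{t\ge t_1}\frac{p_t(v_{t+1})}{q_t(v_{t+1})(1+\chi_t)},$$
stopped before any infinite $\chi_t$, is a martingale of mean one. By Markov's inequality, with probability tending to one it exceeds $n^{1/\Delta}$ at time $t_0$ for only $o(n^2)$ switches. The other switches of our matching satisfy (17). ∎

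We now use a truncated second moment. Let $\theta=\frac12+\eta$. Let $\mathbb Q_s$ be the law with $P_t=A/\Delta$ before $t_0$ and $P_t=(A+\theta H_s)/\Delta$ from $t_0$ on. Appendix B.1 applies to $\mathbb Q_s$.

We may assume that all coordinates of $b_{t_0}$ are positive. With sums and products over $t_0\le t<k$, define
$$g_{s,t}(v)=\frac{(H_sx_t)(v)}{\Delta t\,p_t(v)},\qquad R_s(z)=\prod_t\big(1+zg_{s,t}(v_{t+1})\big),$$
$$\chi(s,s')=\sum_t\sum_vp_t(v)g_{s,t}(v)g_{s',t}(v).$$
Given $\mathcal F_{t_0}$, the likelihood ratios of $\mathbb Q_s$ and $\mathbb P_{A_s}$ to $\mathbb P_A$ are $R_s(\theta)$ and $R_s(1)$.

Let $\Omega_2$ be the event that $\Omega_0$ holds and all entries of $\Gamma-T\bar I$ have size at most $C\eta T$. By Lemma 10, $\mathbb Q_s(\Omega_2)\to1$ uniformly in $s$. On $\Omega_2$, all switches $s,s'$ satisfy
$$\chi(s,s')=\Delta^{-2}\operatorname{tr}(H_s\Gamma H_{s'})+o(1)=\sigma\big(\langle H_s,H_{s'}\rangle+O(\eta)\big).\tag{19}$$

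On $\Omega_0$, we have $|g_{s,t}|=O(n^{-3})$. For $z\in\{\theta,1\}$, Taylor expansion shows that under $\mathbb Q_s$, the sum $\log R_s(z)$ has compensator $(z\theta-z^2/2+o(1))\chi(s,s)$ and predictable variation at most $C\chi(s,s)$. By (13) and (19), with $\mathbb Q_s$-probability tending to one uniformly in $s$,
$$\log R_s(\theta)=(1+O(\eta))\sigma,\qquad\log R_s(1)=(8+O(\eta))\eta\sigma .$$
For $C_0$ large, the event
$$E_s=\Omega_2\cap\{R_s(\theta)\le n^{2-\eta}\}\cap\{R_s(1)\ge n^\eta\}$$
therefore satisfies $\mathbb Q_s(E_s^c)\le\varepsilon_n$, where $\varepsilon_n\to0$.

Each $\mathbb Q_s$ agrees with $\mathbb P_A$ on $\mathcal F_{t_0}$. By Markov's inequality, with probability tending to one, all but $o(n^2)$ switches have $\mathbb Q_s(E_s^c\mid\mathcal F_{t_0})\le\sqrt{\varepsilon_n}$. Let $\mathcal S$ consist of the switches of the matching in Lemma 11 that satisfy both this inequality and (17). Then $|\mathcal S|\ge cn^2$ with probability tending to one.

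Condition on such a realization of $\mathcal F_{t_0}$, and set
$$Z=\sum_{s\in\mathcal S}R_s(\theta)\mathbf 1_{E_s}.$$
Under $\mathbb P_A$, we have $\mathbb EZ=(1-o(1))|\mathcal S|$. The terms of $\mathbb EZ^2$ are of three kinds.

- If $s$ and $s'$ share no matching edge, then $g_{s,t}g_{s',t}=0$ identically. Hence $\mathbb E[R_s(\theta)R_{s'}(\theta)]=1$.
- If they share one edge, then $\langle H_s,H_{s'}\rangle=2$, and (19) gives $\theta^2\chi(s,s')\le(1-\eta)\log n$ on $\Omega_2$. Successive conditioning shows that $R_s(\theta)R_{s'}(\theta)e^{-\theta^2\chi(s,s')}$ has mean at most one. The term is therefore at most $n^{1-\eta}$.
- If $s=s'$, the truncation bounds the term by $n^{2-\eta}$.

Each switch shares an edge with at most $n$ others, so
$$\mathbb EZ^2\le|\mathcal S|^2+2|\mathcal S|n^{2-\eta}=(1+o(1))(\mathbb EZ)^2 .$$
Thus some $E_s$ occurs with probability tending to one. For that switch, the full log-likelihood ratio of $A_s$ to $A$ is at least $(\eta-C/\Delta)\log n>0$. ∎

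## Appendix C. Remaining proofs

### C.1 Proof of Theorem 2

The upper bound is Theorem 1. The spectral bound implies that good graphs have diameter at most $\log n$, so Theorem 3 gives $\log k^*\ge c\Delta^2\log n$. It remains to show that $\log k^*\ge cD\log\Delta$ when $D\ge2\log n$.

Let $r=2\lfloor D/4\rfloor$. Attach a path $z_1,\dots,z_r$, by an edge at $z_1$, to a good $(\Delta-1)$-regular core on $n-r$ vertices. The resulting graph is in the class, and the outbreak starts in the core with probability at least $1/2$. Condition on this event.

Let $f=1$ on the core and $f(z_j)=(2/\Delta)^j$. Then $Af\le\Delta f$, so the branching process started from the first case satisfies $\mathbb EB_\tau\le e^{\Delta\tau}f$. Choose $\tau$ with $e^{\Delta\tau}=(\Delta/2)^{r/2}$. With probability tending to one, $z_{r-1}$ and $z_r$ are uninfected at time $\tau$. The number of cases in the core dominates a Yule process of rate $\Delta-1$, so it exceeds $(\Delta/2)^{r/4}$ with probability tending to one.

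For $k\le(\Delta/2)^{r/4}$, the sequence $\mathcal I_k$ therefore avoids these two vertices with unconditional probability at least $1/2-o(1)$. Such sequences have the same probability if the two labels are exchanged, which changes the edge set. Every estimator errs with probability at least $1/4-o(1)$ on one of the two graphs. ∎

### C.2 Proof of Theorem 5

Work under $W_0$, and put $x_t=b_t-(t/4)\mathbf 1$. The nontrivial eigenvalues of $W_0/5$ are $3/5$, $3/5$, and $1/5$. The eigenspace $V$ of $3/5$ contains every $\psi_\omega$.

For $a\in\{3/5,1/5\}$, divide the projection of $x_t$ onto the eigenspace of $a$ by $\prod_{s<t}(1+a/s)\asymp t^a$. This gives a martingale with increments $O(t^{-a})$. For $a=3/5$, it converges to some $\Xi\in V$. Together with Azuma's inequality for $a=1/5$, this shows that almost surely
$$x_t=O(t^{3/5}),\qquad p_t(v)=\tfrac14+O(t^{-2/5}).$$

For a large even $t^*$, the state $(t^*/2,t^*/2,0,0)$ has positive probability. At this state, the martingale in $V$ points along $(1,1,-1,-1)$, has norm of order $(t^*)^{2/5}$, and has bounded remaining variance. Hence, with positive probability, $\Xi$ is nonzero and orthogonal to $\psi_{\omega^*}$ for some $\omega^*\in(\pi/6,\pi/3)$. Call this event $\Omega^*$.

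Write $\psi=\psi_\omega$ and $z_t=\psi^Tb_t$. All row sums equal five, so the likelihood ratio of $W_\omega$ to $W_0$ is
$$R_k(\omega)=\prod_{t<k}\big(1+g_t(v_{t+1})\big),\qquad g_t(v)=-\frac{\psi(v)z_t}{5t\,p_t(v)}.$$
Every factor is at least $3/4$, since $W_\omega\ge\frac34W_0$ entrywise. In what follows, implied constants are almost surely finite and uniform in $\omega$.

We have $g_t=O(t^{-2/5})$, and
$$g_t(v)=-\frac{4\psi(v)z_t}{5t}+g_t^*(v),\qquad g_t^*=O(t^{-4/5}).$$
Under $p_t$, the function $g_t$ has mean zero and $\psi$ has mean $3z_t/(5t)$. Thus $g_t^*$ has mean $12z_t^2/(25t^2)$. Also, $g_t^2/2$ has mean $2z_t^2/(25t^2)+O(t^{-6/5})$.

The function $g_t^*-g_t^2/2$ is a polynomial of degree at most four in $(\cos\omega,\sin\omega)$, with predictable coefficients of size $O(t^{-4/5})$. Evaluated at $v_{t+1}$, its conditionally centered coefficients have summable variances. Its centered sums therefore converge almost surely, uniformly in $\omega$. Since $|g_t|^3$ is summable,
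$$\log R_k(\omega)=-\frac25\sum_{t<k}\Big(\frac{2z_t\psi(v_{t+1})}t-\frac{z_t^2}{t^2}\Big)+O(1).$$

Compare the summands with the increments of $z_t^2/t$. Summation by parts gives $\sum_{t<k}\psi(v_{t+1})^2/t=\frac14\log k+O(1)$, and hence
$$\log R_k(\omega)=\frac1{10}\log k-\frac{2z_k^2}{5k}+O(1).$$

On $\Omega^*$, for large $k$, the function $\omega\mapsto z_k$ has a zero near $\omega^*$ and derivative $O(k^{3/5})$. Thus $|z_k|\le\sqrt k$ on an interval of length at least a random positive multiple of $k^{-1/10}$. The average $\bar R_k$ of $R_k(\omega)$ over $\omega$ therefore satisfies $\liminf_k\bar R_k>0$ on $\Omega^*$.

The error probabilities of any test sum to at least $\mathbb E_{W_0}\min\{1,\bar R_k\}$. By Fatou's lemma, this is bounded away from zero for large $k$. The statement about consistency follows by dominated convergence in $\omega$. ∎

### C.3 Proof of Proposition 6

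Let $r=n-4$, and define the first graph by the following out-neighborhoods.

| Vertex | Out-neighbors |
|---|---|
| $a$, $a'$ | $a,a',z_1$ |
| $z_i$ for $1\le i<r$ | $a,a',z_{i+1}$ |
| $z_r$ | $z_1,u,u'$ |
| $u$ | $a,z_1,z_2$ |
| $u'$ | $a',z_1,z_2$ |

The second graph exchanges $a$ and $a'$ in the last two rows. Condition on $v_1\in\{z_1,\dots,z_{r/2}\}$, an event of probability at least $1/3$.

Since all out-degrees are equal, each case chooses a uniform earlier case and takes one random walk step from it. A walk at $z_r$ must have just taken $r/2$ consecutive steps along the path. Hence each case lies in $R=\{z_r,u,u'\}$ with probability at most $\varepsilon=2\cdot3^{-r/2}$.

Stop when more than half of the cases lie in $R$. By Markov's inequality at dyadic times, this happens by time $k$ with probability at most $C\varepsilon\log(2k)$ under either graph.

Before stopping, both conditional laws give each of $a$ and $a'$ probability at least $1/6$. They differ only at these vertices, by $|b_t(u)-b_t(u')|/(3t)$. The process $b_t(u)-b_t(u')$ is a martingale with second moment at most $\varepsilon t$. The Kullback–Leibler divergence between the stopped laws is therefore at most $C\varepsilon\log(2k)$.

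If $\log k\le c\,3^{n/2}$ with $c$ small, Pinsker's inequality shows that the two conditional laws of $\mathcal I_k$ are within $1/10$ in total variation. The unconditional error probabilities of any test then sum to at least $0.3$. ∎

## References

[1] B. Abrahao, F. Chierichetti, R. Kleinberg, and A. Panconesi. Trace complexity of network inference. *KDD*, 2013.

[2] T. W. Anderson. On asymptotic distributions of estimates of parameters of stochastic difference equations. *Ann. Math. Statist.*, 1959.

[3] K. B. Athreya and S. Karlin. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Ann. Math. Statist.*, 1968.

[4] V. Bagaria, J. Ding, D. Tse, Y. Wu, and J. Xu. Hidden Hamiltonian cycle recovery via linear programming. *Oper. Res.*, 2020.

[5] J. Bento, M. Ibrahimi, and A. Montanari. Learning networks of stochastic differential equations. arXiv:1011.0415, 2010.

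[6] B. Bercu and L. Laulin. How to estimate the memory of the elephant random walk. arXiv:2112.10405, 2021.

[7] J. Ding, Y. Wu, J. Xu, and D. Yang. Consistent recovery threshold of hidden nearest neighbor graphs. *IEEE Trans. Inform. Theory*, 2021.

[8] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards*, 1965.

[9] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.

[10] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*, 2008.

[11] J. Hoffmann and C. Caramanis. Learning graphs from noisy epidemic cascades. arXiv:1903.02650, 2019.

[12] Z. Hou and J. Liu. Recovery thresholds for hidden weighted sparse graphs. arXiv:2606.14335, 2026.

[13] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, 2003.

[14] J. Khim and P.-L. Loh. A theory of maximum likelihood for weighted infection graphs. arXiv:1806.05273, 2018.

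[15] M. Lalovic and I. Z. Kiss. Non-identifiability of a contact graph from ordered infection times. arXiv:2612.22458, 2026.

[16] J. Linkerhägner, M. Bortolasi, L. Baldassari, M. V. de Hoop, and I. Dokmanić. On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400, 2026.

[17] E. Mossel and A. Sridhar. Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717, 2026.

[18] P. Netrapalli and S. Sanghavi. Learning the graph of epidemic cascades. *SIGMETRICS*, 2012.

[19] P. C. B. Phillips and T. Magdalinos. Inconsistent VAR regression with common explosive roots. *Econometric Theory*, 2013.

[20] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003. The underlying matching algorithm is due to Edmonds [8].

[21] N. C. Wormald. Models of random regular graphs. In *Surveys in Combinatorics*, 1999.
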